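# Provably Correct Deep Learning Without a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a layer-by-layer algorithm for training deep networks whose analysis assumes no generative model. The only assumption is that each block in a hierarchical partition of the input shares a bounded amount of information with the rest of the input. From unlabeled data, the algorithm builds a representation in which every occlusion-robust task is approximately linear. For arbitrary labels, its error is within $\epsilon$ of the best classifier that sees the input after each block, at every scale, is hidden with probability $\delta$. For bounded information and constant $\delta$, the running time is polynomial in the input size and $1/\epsilon$, and the number of labels is independent of the input size. The guarantee survives if the assumption fails on a small fraction of the data. Unconditional lower bounds show that the exponent of the label complexity is optimal up to a constant. For bounded information, so is the exponent of the running time.

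## 1 Introduction

Theories of why deep networks learn natural data are mostly of two kinds. The first posits a deep generative model and proves that some algorithm inverts it. Such results give efficient algorithms, but only for data drawn from the model. The second identifies a general property of data, such as limited information flow between regions, and relates it to what a deep network can represent. Such results apply broadly, but do not show how to find the network.

Malach and Shalev-Shwartz [18] proved a result of the first kind. Their algorithm trains one layer at a time, and is correct when images are produced by repeatedly refining latent semantic classes. It also performed well on CIFAR-10, which does not follow their model. They suggested that their assumptions reflect some real property of the data. This leaves a question: is there a property of a distribution, stated without latent classes, that makes layer-by-layer learning provably succeed?

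We show that there is. Split an image of $n$ pixels recursively into halves, and suppose that every block shares at most $\log q$ bits with the rest of the image. Let $\mathrm{opt}_\delta$ be the Bayes error when every block is hidden independently with probability $\delta$. Then, for any labels, our algorithm achieves

$$\text{error}\le \mathrm{opt}_\delta+\epsilon\qquad\text{in time}\quad (n^{\log q}/\epsilon)^{O(\log q/\delta)},\quad\text{with}\quad (1/\epsilon)^{O(\log q/\delta)}\ \text{labels.}$$

The result has three main features. First, the class of distributions is nonparametric. It contains the model of [18] with arbitrary production rules, but also distributions that have no short description. The competing classifier is unrestricted as well, so even the existence of a small network that matches it is part of the conclusion. Second, the layers are trained without labels, and one representation serves all robust tasks. Third, neither the information bound nor occlusion at all scales can be dropped. Without either one, $2^{\Omega(\sqrt n)}$ examples may be needed.

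The result has limits. The exponents are large, each layer is trained by convex optimization rather than SGD, and we report no experiments. We also do not claim that natural images satisfy the assumption with a small $q$.

## 2 Related Work

The closest works study hierarchical generative models [19, 18] and the Random Hierarchy Model [3]. Ren et al. [22] prove that layerwise gradient descent learns non-degenerate instances of the latter. Korchinski et al. [14] recover its latent classes by unsupervised clustering, when the classes are balanced and separated. Daniely [6] learns a different hierarchical class, with access to intermediate labels. For general latent trees, Mossel and Roch [20] give an algorithm under a nonsingularity condition, and show that singular models can encode noisy parities. We assume no latent structure, and in exchange we compete with $\mathrm{opt}_\delta$. On a non-degenerate model whose label is destroyed by occlusion, the guarantees of [18, 22] are therefore stronger than ours.

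A second line of work describes data by the dependence between its regions. The works [5, 17] measure how mutual information scales with the size of a region. Alexander et al. [1] characterize the expressiveness of a locally connected network by the entanglement of a tensor built from the labeled data. Sharan et al. [24] show that bounded mutual information between past and future lets a short window predict the next symbol well on average. They also ask whether noise stability can be exploited beyond product distributions. Our tasks are global, and no short window need carry any information about the label.

A third line learns stable functions. Under product distributions these are close to low-degree polynomials [13]. Extensions to dependent inputs require access to a Markov chain together with spectral conditions [12], or a locally sampleable graphical model [9]. Competing with the best classifier on perturbed inputs is the smoothed benchmark of [4], which is used there for concepts of low intrinsic dimension. The theory of contrastive learning [10] explains the value of the top eigenspace of an augmentation, assuming that a network representing it can be found. For occlusion, we bound the dimension of this space and efficiently construct a network that serves the same purpose.

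Several ingredients are borrowed. Merging subspaces and trimming them follows tensor network and renormalization algorithms [25, 2]. Our layer objective is a form of InfoMax [16], and our reweighting step is the filter of robust statistics [8]. The dimension bound adapts the tensorization of log-Sobolev inequalities, Rothaus' lemma [23], and the analysis of randomized projections [26].

## 3 Data Model

### 3.1 Formal Description

An example is a pair $(x,y)\in\mathcal A^n\times\{\pm1\}$, where $\mathcal A$ is a finite alphabet and $n\ge2$. We denote the distribution of $x$ by $P$.

We are given a *hierarchy*: a rooted tree of depth $k$ whose leaves are the $n$ pixels, in which each internal node $u$ has two children $u_1,u_2$. We identify a node with the set of pixels below it and call it a *block*. The root is $o$, and $\bar u$ is the complement of $u$. The hierarchy is *balanced* if $k=O(\log n)$. For a measure $\mu$, we write $|\mu|$ for its mass and $\mu_u$ for its marginal on $u$.

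**Bounded information.** A measure $\mu$ on $\mathcal A^n$ is *$q$-bounded* if for every block $u$ there is a function $\pi_u\ge0$ on $\mathcal A^u$ such that

$$\mu(x)\le\pi_u(x_u)\,\mu_{\bar u}(x_{\bar u})\quad\text{for all }x,\qquad\qquad\sum_{x_u}\pi_u(x_u)\le q. \tag{1}$$

Equivalently, $\sum_{x_u}\max_{x_{\bar u}}\mu(x_u\mid x_{\bar u})\le q$. The logarithm of this sum is the *maximal leakage* from $x_{\bar u}$ to $x_u$ [11], a worst-case version of mutual information. We say that $P$ is *$(q,\eta)$-bounded* if $P\ge P'$ pointwise for some $q$-bounded $P'$ with $|P'|\ge1-\eta$. The remaining mass is arbitrary.

**Occlusion.** Fix $\delta\in(0,1/2]$, and hide each non-root block independently with probability $\delta$. The *view* of a leaf is its letter. The view of an internal block is a pair, which holds for each child the symbol $\bot$ if that child is hidden and the child's view otherwise. Let $\tilde x$ be the view of the root, and define

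$$\mathrm{opt}_\delta=\min_f\ \Pr[f(\tilde x)\ne y],$$

where $f$ ranges over all classifiers.

### 3.2 Examples

**Proposition 1.**

1. Suppose that for each block $u$, some random variable with at most $q$ values makes $x_u$ and $x_{\bar u}$ conditionally independent. Then $P$ is $q$-bounded.
2. If $P$ is $q$-bounded and $g:\mathcal A^n\to[1,c]$ is any function, then the distribution proportional to $gP$ is $cq$-bounded.
3. Suppose that with probability at least $1-\eta$, all blocks satisfy $P(x)\le2^I P_u(x_u)P_{\bar u}(x_{\bar u})$. Then $P$ is $(2^{I+1}n/\eta,\,2\eta)$-bounded. The same holds if $P$ is within total variation distance $\eta$ of a $2^I$-bounded distribution.

The claims of this subsection are proved in Appendix D.

Part 1 covers hidden Markov models and the model of [18]. For the latter, treat the bottom patches as letters and refine the patch tree to a binary tree. Then $q$ is the larger of the number of top-level images and the number of possible patches in a level. The patch distributions may overlap, may be non-uniform, and need not correlate with the label. Part 2, applied to the uniform distribution, shows that the class is doubly exponentially large even for $q=2$. Part 3 shows that it suffices to bound the pointwise mutual information of typical images.

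**Images with local texture.** In two dimensions, adjacent squares may share many bits along their common side. Thin margins remove this dependence. Let the blocks be the dyadic squares and their upper and lower halves, and fix $\beta\in(0,1/8]$. The *core* of a square of side $b$ consists of its pixels at $\ell_\infty$-distance more than $\beta b$ from all pixels outside it.

Suppose that the leakage from the outside of each square to its core is at most $\log q$. Blank every pixel that lies in some square but not in its core. The result is $q^2$-bounded, so our theorem applies, with the margins also hidden from the competing classifier. This covers refinement models with *overlapping* patches of radius $r\ge1$ and classes $\mathcal C$, where $\log q=O((r/\beta)^2\log|\mathcal C|)$.

**A synthetic task.** Let the classes be the elements of $\mathbb F_5$. A class $c$ produces the patch $(c+j,c+2j,c+3j,c+4j)$ for a uniform $j\in\mathbb F_5$. Start from class $0$ or $1$ according to the label, and refine until there are $n$ pixels. The classes may be permuted arbitrarily at each node.

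This distribution is $25$-bounded, and $\mathrm{opt}_\delta\le6\delta^2$ for $\delta\le1/20$. Yet every set of fewer than $\sqrt n$ pixels is independent of the label. In particular, the label correlations that drive the algorithms of [18, 22] vanish.

## 4 Algorithm

Let $m_u(x_u)$ be the distribution of the view of block $u$, written as a vector indexed by views, and let $m=m_o$. For a function $f$ of the view we have $\mathbb E[f(\tilde x)\mid x]=\langle f,m(x)\rangle$. So $m$ makes every robust task linear, but its dimension is exponential.

The map $m$ is computed by a deep network. At a leaf, $m_u$ is the one-hot encoding. At an internal block,

$$m_u=m_{u_1}^+\otimes m_{u_2}^+,\qquad\text{where }v^+=(\delta,(1-\delta)v). \tag{2}$$

Our algorithm follows this recursion, and compresses the vector after every step.

### 4.1 Algorithm Description

For each block we learn a feature map $s_u(x_u)$ and a gate $w_u(x_u)\in[0,1]$. The gate suppresses inputs on which the features are unreliable. We describe three building blocks and then combine them.

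#### 4.1.1 Training One Layer

The procedure $\mathrm{TRAIN}(z,w;b,\tau,K)$ receives a gate $w$ and a feature map $z$. The values of $z$ lie in a known subspace $Y\subseteq\mathbb R^N$ and satisfy a known bound $\|z\|_1\le B_z$. Put $t=b/\tau^2$ and $\xi=\tau^2/N$, and repeat the following steps.

1. From fresh unlabeled images, estimate $C=\mathbb E[w\,zz^\top]$ by its empirical mean, to Frobenius error $\xi/2$. Add $\xi/2$ times the orthogonal projection onto $Y$, and call the result $S$. Negative powers of $S$ are taken on $Y$.
2. Maximize the concave function $\ln\det(I+S^{1/2}XS^{1/2})$ over $X\succeq0$ with all $X_{ii}\le t$. It suffices that the gradient $G$ satisfies $\langle G,X'-X\rangle\le b$ for every feasible $X'$. Put $A=S^{1/2}XS^{1/2}$ and $d=\mathrm{tr}\,A(I+A)^{-1}$.
3. If $d\le Kb$, let $U$ project onto the eigenvectors of $A$ with eigenvalue at least $1$. Return $W=S^{1/2}US^{-1/2}$ and the current gate.
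4. Otherwise put $Q=S^{-1/2}A(I+A)^{-1}S^{-1/2}$, and multiply the gate by $1-z^\top Qz/(tB_z^2)$.

#### 4.1.2 Sparsification

We use $\ell_1$ subspace embeddings [7]. Given a $d$-dimensional subspace $Y\subseteq\mathbb R^N$, a randomized polynomial-time algorithm finds, with probability $1-\zeta$, a matrix $T$ with $\mathrm{poly}(d,1/\gamma,\log(1/\zeta))$ rows such that

$$e^{-\gamma}\|v\|_1\le\|Tv\|_1\le e^{\gamma}\|v\|_1\qquad\text{for all }v\in Y.$$

We call this algorithm $\mathrm{SPARSIFY}(Y,\gamma)$. A linear map satisfying these inequalities is said to have *distortion* $e^\gamma$ on $Y$.

#### 4.1.3 Classification Algorithm

Given a representation $\Phi$, the procedure $\mathrm{CLS}(\Phi)$ computes the empirical mean $\hat v$ of $y\Phi(x)$ and sets $g(x)=\langle\mathrm{sign}(\hat v),\Phi(x)\rangle$. It returns $\mathrm{sign}(g(x)-c)$, where the threshold $c$ minimizes the error on a fresh sample. This is the only step that uses labels.

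#### 4.1.4 Complete Algorithm

Define

$$a=\ln q+8,\qquad D(\tau)=(2/\tau^2)^{5a/\delta},\qquad\alpha=\epsilon/300,$$

$$\epsilon_h=\frac{\alpha}{3n\sqrt q}\,(70q)^{h-k},\qquad D=D(\epsilon_0),\qquad B=\frac{\sqrt{128qDn}}{\alpha}.$$

Every call to TRAIN or SPARSIFY is run with failure probability $1/(100n)$.

> **Algorithm 1: Deep Layerwise Compression**
>
> For each leaf $u$, set $s_u\leftarrow m_u$ and $w_u\leftarrow1$.
>
> For $h=1,\dots,k$, and for each block $u$ of height $h$:
>
> 1. $z\leftarrow s_{u_1}^+\otimes s_{u_2}^+$
> 2. $(W,w)\leftarrow\mathrm{TRAIN}(z,\ w_{u_1}w_{u_2};\ D,\ 8\sqrt q\,\epsilon_{h-1},\ 4q)$
> 3. $T\leftarrow\mathrm{SPARSIFY}(\mathrm{range}\,W,\ \alpha/n)$
> 4. $(s_u,w_u)\leftarrow(TWz,w)$ on inputs with $\|TWz\|_1\le B$, and $(0,0)$ on other inputs
>
> At the root:
>
> 5. $(\,\cdot\,,w)\leftarrow\mathrm{TRAIN}(s_o,w_o;\ 1/20,\ 4,\ 8)$
> 6. $(W,w)\leftarrow\mathrm{TRAIN}(s_o,w;\ D(\alpha),\ 4\alpha,\ 8)$
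> 7. $\Phi\leftarrow w\cdot Ws_o$; return $\mathrm{CLS}(\Phi)$

The values of $s_u$ lie in the subspace $Y_u=\mathrm{range}(TW)$, with $Y_u=\mathbb R^{\mathcal A}$ at a leaf. Step 2 uses $Y=(\mathbb R\oplus Y_{u_1})\otimes(\mathbb R\oplus Y_{u_2})$ and $B_z=B^2$.

## 5 Theoretical Analysis

The analysis has three parts. We first show that the maps $m_u$ can be compressed. We then show that TRAIN finds a compression whenever one exists. Finally, we show that compressing each block separately remains accurate when the blocks are merged.

### 5.1 Assumptions

We assume that $P$ is $(q,\eta)$-bounded, with $q\ge\max(2,|\mathcal A|)$. We make no assumption on the labels. The algorithm knows the hierarchy and $q,\delta,\epsilon$, but not $\eta$. Running time counts real arithmetic operations, with eigendecompositions treated as exact.

We measure a vector-valued map $z$ by its largest response to a bounded test. For a measure $\nu$, let

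$$\|z\|_\nu=\max_{\|f\|_\infty\le1}\|\langle f,z\rangle\|_{L^2(\nu)}.$$

We say that $z$ is *$(b,\tau)$-compressible under $\nu$* if there is a space $V$ of real functions, with $\dim V\le b$, such that every $\langle f,z\rangle$ with $\|f\|_\infty\le1$ is within $\tau$ of $V$ in $L^2(\nu)$. Decreasing $\nu$ cannot increase the norm, and it preserves compressibility.

### 5.2 The Dimension of Robust Functions

**Theorem 1.** Let $\mu$ be a $q$-bounded distribution, with $q\ge\max(2,|\mathcal A|)$. For every $\tau\in(0,1]$, the map $m$ is $(D(\tau),\tau)$-compressible under $\mu$.

The bound does not depend on the number of pixels or on the depth. In a generative model this has a simple explanation: whatever survives occlusion is essentially a function of a few latent variables near the root. The theorem gives the same conclusion when there are no latent variables.

The proof is in Appendix A. We consider the dynamics that resamples each block given the rest of the image, and bound the entropy of any mixture of its slow modes. This entropy bound adds over the two halves of a block, however they depend on each other. Adding alone would double the constant at each level. Resampling the parent block brings the constant back, and this is where (1) is used. A random projection argument then passes from resampling to occlusion.

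### 5.3 Single-Layer Algorithm

**Theorem 2.** Let $b,\tau>0$ and $K\ge8$. Suppose that $z$ is $(b,\tau)$-compressible under $w\mu$, for some measure $\mu\le P$. With probability $1-\zeta$, $\mathrm{TRAIN}(z,w;b,\tau,K)$ stops in time $\mathrm{poly}(N,B_z,b,1/b,\tau,1/\tau,\log(1/\zeta))$, counting evaluations of $z$ and $w$ as single steps. It returns a matrix $W$ and a gate $0\le w'\le w$ such that:

1. $\mathrm{range}\,W\subseteq Y$ and $\mathrm{rank}\,W\le2Kb$;
2. $\|z-Wz\|_{w'P}\le2\sqrt K\,\tau$;
3. $\int(w-w')\,d\mu\le\frac6K(1-|\mu|)$.

The proof is in Appendix B. The matrix $X$ describes the most informative noisy measurements of $z$. If they have few effective dimensions, those dimensions form the layer. If they have many, the excess must come from $P-\mu$, and step 4 mostly suppresses that part of the data.

### 5.4 Full Network Training

Our main result is the following.

**Theorem 3.** Under the assumptions of Section 5.1, let $\epsilon\in(0,1/2]$ and $\bar\eta=(1+n/q)\eta$. With probability at least $0.9$, Algorithm 1 uses $(q^k/\epsilon)^{O(\log q/\delta)}$ time and unlabeled images, uses $(1/\epsilon)^{O(\log q/\delta)}$ labeled images, and satisfies both of the following.

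1. The values of $\Phi$ span at most $(1/\epsilon)^{O(\log q/\delta)}$ dimensions. For every function $f$ from views to $[-1,1]$, there is a vector $c$ with
$$\mathbb E\,\big|\langle c,\Phi(x)\rangle-\mathbb E[f(\tilde x)\mid x]\big|\le\epsilon+100\sqrt{\bar\eta}.$$
2. The returned classifier has error at most $\mathrm{opt}_\delta+\epsilon+150\sqrt{\bar\eta}$.

For a balanced hierarchy $q^k=n^{O(\log q)}$, which gives the bound in the introduction. One may also take $\delta=0.01/k$. Then each pixel is hidden with probability at most $1\%$, and the time is quasi-polynomial for $q=\mathrm{poly}(n)$.

Proposition 1(3) gives a version of the theorem in terms of typical images alone.

**Corollary 1.** Let the hierarchy be balanced and $|\mathcal A|\le2^In$. Suppose that, except with probability $(\epsilon/300)^2$, every block has pointwise mutual information at most $I$ bits with the rest of the image. Then error $\mathrm{opt}_\delta+2\epsilon$ is achieved, with probability $0.9$, in time $\exp\big(O((I+\log(n/\epsilon))^2\log n/\delta)\big)$.

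Indeed, the resulting $q$ exceeds $n$, so $\bar\eta\le4(\epsilon/300)^2$.

The main step toward Theorem 3 is that the learned features are a nearly isometric copy of $m$.

**Lemma 1.** Let $\eta'=\eta+\alpha^2/n$, and assume $\eta\le1/2$. There is a measure $\mu\le P$ with $|\mu|\ge1-\eta'$ for which the following holds. Unless a call to TRAIN or SPARSIFY fails, there is a linear map $\Lambda$ of distortion $e^\alpha$ on $Y_o$ such that

$$\|\Lambda s_o-m\|_{w_o\mu}\le\alpha\qquad\text{and}\qquad\int(1-w_o)\,d\mu\le\frac{3n}{2q}\eta'+\alpha^2 .$$

The features of a block are trained under its marginal distribution, but they are later used next to a particular sibling. By (1), this change multiplies their error by at most $\sqrt q$. Errors therefore grow by a factor $O(q)$ per layer, which we offset by training the lower layers more accurately. The lemma and Theorem 3 are proved in Appendix C.

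## 6 Lower Bounds

The following bounds hold for all learners, regardless of running time.

**Theorem 4.** Let the hierarchy be the complete binary tree with $n=2^k$ leaves, let $q\ge4$ be an integer, and let $\delta\le10^{-3}$. Consider a learner that achieves error $\mathrm{opt}_\delta+\epsilon$ with probability $0.9$ whenever $P$ is $q$-bounded and $|\mathcal A|\le q$.

1. If $\epsilon\le1/16$ and $n\ge\ln(1/\epsilon)/\delta$, it needs $(1/\epsilon)^{\Omega(\log q/\delta)}$ labels, even if it knows $P$.
2. If $\epsilon\le1/10$ and $\sqrt n\ge k/\delta$, it needs $n^{\Omega(\log q/\delta)}$ examples in total.

So the exponent of our label complexity is optimal up to a constant. For constant $q$, in this range of parameters, the complexity of the problem is $(n/\epsilon)^{\Theta(1/\delta)}$, and a layer-by-layer algorithm attains it. For growing $q$, a factor of $\log q$ in the exponent of $n$ remains open.

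Appendix E contains the proof. It also shows that $2^{\Omega(\sqrt n)}$ labels are needed if the information bound is dropped, or if only single pixels are hidden.

## A Proof of Theorem 1

A *density matrix* is a positive semidefinite matrix $\rho$ of trace one. Its entropy is $H(\rho)=-\mathrm{tr}\,\rho\ln\rho$. We also write $H(p)$ for the Shannon entropy of a distribution $p$.

A *pinching* is a map $\mathcal P\rho=\sum_i\Pi_i\rho\Pi_i$, where the $\Pi_i$ are orthogonal projections that sum to $I$. The relative entropy of $\rho$ with respect to $\mathcal P\rho$ equals $H(\mathcal P\rho)-H(\rho)$, so a pinching cannot decrease entropy. By Lindblad's theorem [15], relative entropy does not increase when the same pinching is applied to both arguments. Hence two commuting pinchings satisfy

$$H(\rho)+H(\mathcal P_1\mathcal P_2\rho)\le H(\mathcal P_1\rho)+H(\mathcal P_2\rho). \tag{3}$$

Fix the functions $\pi_v$ from (1). Call a distribution $\mu$ on $\mathcal A^u$ *admissible for $u$* if

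$$\mu(x)\le\pi_v(x_v)\,\mu_{u\setminus v}(x_{u\setminus v})\qquad\text{for all }x\text{ and all blocks }v\subseteq u.$$

In particular $\mu\le\pi_u$. Dividing by $\mu_{u_2}(x_{u_2})$ shows that every conditional distribution $\mu(\cdot\mid x_{u_2})$ is admissible for $u_1$. The same holds with the children exchanged.

Let $E_v$ be the conditional expectation on $L^2(\mu)$ given $x_{u\setminus v}$. It is an orthogonal projection. Define

$$L_\mu=\sum_{v\subseteq u}(I-E_v),$$

where the sum is over blocks. We write all matrices in the orthonormal basis $\{1_x/\sqrt{\mu(x)}:\mu(x)>0\}$.

**Lemma 2.** For every block $u$ there is a distribution $\omega_u$ of full support on $\mathcal A^u$ with the following property. For every admissible $\mu$, and every density matrix $\rho$ on $L^2(\mu)$ with diagonal $p$,

$$H(\rho)+\mathrm{KL}(p\,\|\,\omega_u)\le a+2a\,\mathrm{tr}(\rho L_\mu).$$

**Proof.** We use induction on the height. At a leaf, let $\omega_u$ be uniform. Since $H(\rho)\le H(p)$, the left side is at most $\ln|\mathcal A|\le a$.

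At an internal block, write $x=(x_1,x_2)$ for the two children and put

$$\omega'=\omega_{u_1}\otimes\omega_{u_2},\qquad\omega_u=\tfrac12\omega'+\tfrac12\pi_u/|\pi_u|.$$

Let $L_i=\sum_{v\subseteq u_i}(I-E_v)$ and $L'=L_1+L_2$, so that $L_\mu=L'+I-E_u$.

*Step 1: adding the two halves.* Let $\mathcal P_i$ be the pinching that zeroes the entries $(x,x')$ with $x_i\ne x_i'$. Then

$$\mathcal P_2\rho=\bigoplus_{x_2}p(x_2)\,\rho_{x_2},$$

where $\rho_{x_2}$ is a density matrix with diagonal $p(\cdot\mid x_2)$. The matrix $L_1$ is block diagonal in the same decomposition, with blocks $L_{\mu(\cdot\mid x_2)}$.

Apply the induction hypothesis to each $\rho_{x_2}$ and average over $x_2\sim p$. We have

$$\mathbb E_{x_2}\big[H(\rho_{x_2})-H(p(\cdot\mid x_2))\big]=H(\mathcal P_2\rho)-H(p),$$

and $\omega_{u_1}$ does not depend on $x_2$. Therefore

$$H(\mathcal P_2\rho)-H(p)-\mathbb E_p\ln\omega_{u_1}(x_1)\le a+2a\,\mathrm{tr}(\rho L_1).$$

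Add the symmetric inequality, and use (3) with $H(\mathcal P_1\mathcal P_2\rho)=H(p)$. For every density matrix $\rho$ we obtain

$$H(\rho)+\mathrm{KL}(p\,\|\,\omega')\le2a+2a\,\mathrm{tr}(\rho L'). \tag{4}$$

*Step 2: restoring the constant.* The constant function $1$ has coordinate vector $\psi=\sqrt\mu$. Thus $E_u=\psi\psi^\top$ and $L'\psi=0$. Also $\mu\le\pi_u\le2q\,\omega_u$.

Let $t=\mathrm{tr}\,\rho(I-E_u)\in[0,1]$. If $t=0$, then $\rho=\psi\psi^\top$ and $p=\mu$, so the left side in the lemma is at most $\ln(2q)\le a$.

Otherwise let $\sigma=(I-E_u)\rho(I-E_u)/t$. This is a density matrix, and we denote its diagonal by $r$. Pinching $\rho$ by $\{E_u,I-E_u\}$ and using $L'\psi=0$ gives

$$H(\rho)\le\ln2+tH(\sigma),\qquad\mathrm{tr}(\rho L')=t\,\mathrm{tr}(\sigma L'). \tag{5}$$

Next we compare the diagonals. For the basis vector $e_x$,

$$\sqrt{p(x)}=\|\rho^{1/2}e_x\|_2\le\|\rho^{1/2}(I-E_u)e_x\|_2+\|\rho^{1/2}E_ue_x\|_2\le\sqrt{t\,r(x)}+\sqrt{\mu(x)}.$$

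So the numbers $s=\sqrt{p(x)/(2q\omega_u(x))}$ and $s'=\sqrt{t\,r(x)/(2q\omega_u(x))}$ satisfy $s\le s'+1$.

Let $\ln_+=\max(\ln,0)$. The function $\varphi(s)=s^2\ln_+(s^2)$ is convex and nondecreasing on $[0,\infty)$. It vanishes on $[0,1]$, and $\varphi'(s)=4s\ln s+2s\le4s^2$ for $s>1$. Hence $\varphi(s)\le\varphi(s')+4s^2$. Multiply by $2q\omega_u(x)$ and sum over $x$:

$$\mathrm{KL}(p\,\|\,\omega_u)-\ln(2q)\le\sum_xp\ln_+\frac p{2q\omega_u}\le t\sum_xr\ln_+\frac r{\omega_u}+4 .$$

Since $\sum_xr\ln_+(\omega_u/r)\le1$ and $\omega_u\ge\omega'/2$, the last sum is at most $\mathrm{KL}(r\,\|\,\omega')+\ln2+1$. Combine this with (5), and apply (4) to $\sigma$:

$$\begin{aligned}H(\rho)+\mathrm{KL}(p\,\|\,\omega_u)&\le\ln(8q)+5+t\,\big(H(\sigma)+\mathrm{KL}(r\,\|\,\omega')\big)\\&\le a+2at+2a\,\mathrm{tr}(\rho L')\\&=a+2a\,\mathrm{tr}(\rho L_\mu).\qquad\blacksquare\end{aligned}$$

**Proof of Theorem 1.** The distribution $\mu$ is admissible for the root. Let $L'=\sum_{v\ne o}(I-E_v)$ and $\lambda=\delta^{-1}\ln(2/\tau^2)$, so $\lambda\ge2\ln2$. Let $V_0$ be the span of the eigenvectors of $L'$ with eigenvalue at most $\lambda$. Applying Lemma 2 to the normalized projection onto $V_0$ gives

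$$\ln\dim V_0\le a+2a(\lambda+1)\le4.5\,a\lambda .$$

For each non-root block $v$, let $F_v$ be the orthogonal projection onto $V_0^\perp\cap\mathrm{range}\,E_v$. In the rest of this proof, norms are those of $L^2(\mu)$. We have $\|F_vg\|\le\|E_vg\|$, so every $g\in V_0^\perp$ satisfies

$$\sum_{v\ne o}\big(\|g\|^2-\|F_vg\|^2\big)\ge\langle g,L'g\rangle\ge\lambda\|g\|^2. \tag{6}$$

Give each non-root block an independent Poisson clock of rate one. Fix a unit vector $g$, and let $g_0$ be its projection onto $V_0^\perp$. Whenever the clock of $v$ rings, apply $F_v$ to the current vector. The vector $g_s$ at time $s$ stays in $V_0^\perp$, so (6) gives

$$\frac d{ds}\mathbb E\|g_s\|^2\le-\lambda\,\mathbb E\|g_s\|^2.$$

Stop at $s=-\ln(1-\delta)\ge\delta$. Then $\mathbb E\|g_s\|^2\le e^{-\lambda\delta}=\tau^2/2$. The set $\mathcal H$ of blocks whose clocks have rung is distributed as the set of hidden blocks.

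Let $\Pi_{\mathcal H}$ project onto $V_{\mathcal H}=\bigcap_{v\in\mathcal H}\mathrm{range}\,E_v$, and let $F_{\mathcal H}$ project onto $V_{\mathcal H}\cap V_0^\perp$. For $v\in\mathcal H$ we have $F_{\mathcal H}F_v=F_{\mathcal H}$. Hence $F_{\mathcal H}g=F_{\mathcal H}g_s$, and

$$\mathbb E\|F_{\mathcal H}g\|^2\le\tau^2/2\qquad\text{for every unit vector }g.$$

The difference $\Pi_{\mathcal H}-F_{\mathcal H}$ is a projection of rank at most $\dim V_0$. So $M=\mathbb E[\Pi_{\mathcal H}-F_{\mathcal H}]$ is positive semidefinite, with trace at most $\dim V_0$. Let $V$ be the span of the eigenvectors of $M$ with eigenvalue above $\tau^2/2$. Then

$$\dim V\le(2/\tau^2)\,e^{4.5a\lambda}\le e^{5a\lambda}=D(\tau),$$

and every unit vector $g\perp V$ satisfies $\mathbb E\|\Pi_{\mathcal H}g\|^2\le\tau^2$.

Finally, let $\|f\|_\infty\le1$. Let $f_{\mathcal H}(x)$ be the value of $f$ on the view of $x$ with hidden set $\mathcal H$. It does not depend on $x_v$ for any $v\in\mathcal H$, so $f_{\mathcal H}\in V_{\mathcal H}$. Also $\|f_{\mathcal H}\|\le1$ and $\langle f,m(x)\rangle=\mathbb E_{\mathcal H}f_{\mathcal H}(x)$. For every unit vector $g\perp V$,

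$$\big\langle g,\mathbb E_{\mathcal H}f_{\mathcal H}\big\rangle=\mathbb E_{\mathcal H}\langle\Pi_{\mathcal H}g,f_{\mathcal H}\rangle\le\tau .$$

Thus $\langle f,m\rangle$ is within $\tau$ of $V$. $\blacksquare$

## B Proof of Theorem 2

We use the positive semidefinite Grothendieck inequality [21]. If $C,X\succeq0$ and all $X_{ii}\le t$, then

$$\langle C,X\rangle\le\frac\pi2\,t\max_{\|f\|_\infty\le1}f^\top Cf. \tag{7}$$

We first record some properties of the norm.

**Lemma 3.** Let $z$ take values in a subspace $Y$.

1. Suppose that $\Lambda$ is linear on $Y$ and $\|\Lambda v\|_1\le c\|v\|_1$. Then $\|\Lambda z\|_\nu\le c\|z\|_\nu$. If $z$ is $(b,\tau)$-compressible under $\nu$, then $\Lambda z$ is $(b,c\tau)$-compressible under $\nu$.
2. On the support of $\nu$ we can write $z=\sum_ig_iv_i$, with at most $\dim Y$ functions $g_i$ that are orthonormal in $L^2(\nu)$. The vectors $v_i$ satisfy $\|\sum_ic_iv_i\|_1\le\|c\|_2\|z\|_\nu$ for every $c$. In particular, $\int\|z\|_1^2\,d\nu\le\dim Y\cdot\|z\|_\nu^2$.
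3. $\|z_1\otimes z_2\|_{\nu_1\otimes\nu_2}\le2\|z_1\|_{\nu_1}\|z_2\|_{\nu_2}$.

**Proof.** By duality, $\|z\|_\nu$ is the maximum of $\|\int gz\,d\nu\|_1$ over $\|g\|_{L^2(\nu)}\le1$. Compressibility with a space $V$ says that the same maximum over $g\perp V$ is at most $\tau$. This gives part 1.

For part 2, take an orthonormal basis of the span of the coordinate functions of $z$. Then $\|\langle f,z\rangle\|_{L^2(\nu)}^2=\sum_i\langle f,v_i\rangle^2$, and Cauchy–Schwarz gives the bound on $\|\sum_ic_iv_i\|_1$.

For part 3, let $C_i=\int z_iz_i^\top d\nu_i$, and let $F$ be a matrix with entries in $[-1,1]$. The integral of $(z_1^\top Fz_2)^2$ equals $\langle C_1,FC_2F^\top\rangle$. The diagonal entries of $FC_2F^\top$ are at most $\|z_2\|_{\nu_2}^2$, so (7) applies. $\blacksquare$

**Proof of Theorem 2.** We first bound the cost of a round. Since $\|zz^\top\|_F\le B_z^2$, Hoeffding's inequality shows that step 1 needs polynomially many samples. When its estimate is accurate, $S$ has range $Y$ and $0\preceq S-C\preceq\xi I$.

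In step 2 the gradient is

$$G=S^{1/2}(I+A)^{-1}S^{1/2}.$$

It is $\|S\|^2$-Lipschitz in the Frobenius norm, and the feasible set has diameter at most $2tN$. If the stopping condition fails at $X$, a step toward $X'$ gains at least $\min\{b/2,\ b^2/(8\|S\|^2t^2N^2)\}$. Hence it suffices to solve the concave program to inverse polynomial accuracy.

*A round that updates the gate.* Let $w$ be the current gate and $\nu=w\mu$. The gate only decreases, so $z$ is still $(b,\tau)$-compressible under $\nu$, say with the space $V$.

Since $A(I+A)^{-1}\preceq I$ and $A(I+A)^{-1}\preceq A$, we have

$$0\preceq Q\preceq S^{-1}\quad\text{and}\quad Q\preceq X\qquad\text{as quadratic forms on }Y.$$

In particular $0\le z^\top Qz\le t\|z\|_1^2\le tB_z^2$, so the gate stays in $[0,1]$.

Write $z=z'+z''$, where $z'$ is the coordinatewise orthogonal projection of $z$ onto $V$ in $L^2(\nu)$. Both parts take values in $Y$. Let $C'$ and $C''$ be their second moment matrices under $\nu$. By orthogonality,

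$$C'+C''=\int zz^\top d\nu\preceq C\preceq S.$$

The rank of $C'$ is at most $b$, and $f^\top C''f\le\tau^2$ whenever $\|f\|_\infty\le1$. By (7),

$$\int w\,z^\top Qz\,d\mu\le\langle S^{-1},C'\rangle+\langle X,C''\rangle\le b+\frac\pi2t\tau^2\le3b .$$

On the other hand, $\langle Q,S\rangle=d>Kb$, so

$$\int w\,z^\top Qz\,dP=d-\langle Q,S-C\rangle\ge d-\xi\,\mathrm{tr}X\ge(K-1)b .$$

Thus the mass that the round removes from $w\mu$ is at most $3/(K-4)\le6/K$ times the mass that it removes from $w(P-\mu)$. Summing over rounds proves part 3.

Each such round removes mass at least $7b/(tB_z^2)=7\tau^2/B_z^2$ from $wP$. So there are at most $1+B_z^2/\tau^2$ rounds, and a union bound makes all their estimates accurate with probability $1-\zeta$.

*The last round.* Every eigenvalue of $A$ that is at least $1$ contributes at least $1/2$ to $d$. So $\mathrm{rank}\,W\le2d\le2Kb$. The range of $W$ lies in the range of $S$, which is $Y$. This proves part 1.

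We have $z-Wz=S^{1/2}(I-U)S^{-1/2}z$. Since $C\preceq S$ and $I-U\preceq2(I+A)^{-1}$, the second moment matrix of $z-Wz$ under $w'P$ is at most $2G$.

For $\|f\|_\infty\le1$, the matrix $X'=tff^\top$ is feasible. Therefore

$$t\,f^\top Gf\le\langle G,X\rangle+b=d+b\le(K+1)b.$$

It follows that $\|z-Wz\|_{w'P}^2\le2(K+1)\tau^2\le4K\tau^2$, which is part 2. $\blacksquare$

## C Proofs of Lemma 1 and of Theorem 3

**Proof of Lemma 1.** Let $P'\le P$ be $q$-bounded with $|P'|\ge1-\eta$, and let $\pi_v$ be its functions from (1).

*Removing rare blocks.* Put $R=2n^2q/\alpha^2$. Call $x_v$ *rare* if $P'_v(x_v)<\pi_v(x_v)/R$. For each block $v$, the rare values have $P'_v$-mass at most $q/R$.

Let $\chi_u(x_u)$ be the indicator that $x_v$ is not rare for any block $v\subseteq u$, and define $\mu^u=\chi_uP'_u$. There are fewer than $2n$ blocks, so

$$\mu^u\le P_u,\qquad|\mu^u|\ge1-\eta'.$$

The measure in the lemma is $\mu=\mu^o$.

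*The induction.* We prove that every block $u$ of height $h$ has a linear map $\Lambda_u$ on $Y_u$ such that

$$\|\Lambda_us_u-m_u\|_{w_u\mu^u}\le\epsilon_h. \tag{8}$$

The distortion of $\Lambda_u$ will be $e^{\alpha n_u/n}$, where $n_u$ is the number of internal blocks contained in $u$. This is at most $e^\alpha\le2$. At a leaf, take the identity.

Let $u$ be internal, and abbreviate the subscripts $u_1,u_2$ to $1,2$. Put $\nu_i=w_i\mu^{u_i}$ and $\nu=w_1w_2\mu^u$. Sum (1) for $u_2$ over the pixels outside $u$. This gives $P'_u\le P'_1\otimes\pi_2$, and similarly $P'_u\le\pi_1\otimes P'_2$. We also have $\chi_u\le\chi_1\chi_2$, and $\pi_2\le RP'_2$ wherever $\chi_2=1$. Hence

$$\nu\le\nu_1\otimes\pi_2,\qquad\nu\le\pi_1\otimes\nu_2,\qquad\nu\le R\,\nu_1\otimes\nu_2. \tag{9}$$

Extend each $\Lambda_i$ to $\mathbb R\oplus Y_i$ by the identity on the first coordinate, and let $\Lambda'$ be the tensor product of the two extensions. View an element of its domain as a matrix. Then $\Lambda'$ applies one map to every column and the other to every row. Its distortion is therefore at most the product of their distortions.

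Let $\Delta_i=(0,(1-\delta)(\Lambda_is_i-m_i))$. By induction, $\|\Delta_i\|_{\nu_i}\le\epsilon_{h-1}$. By (2),

$$\Lambda'z-m_u=\Delta_1\otimes m_2^++m_1^+\otimes\Delta_2+\Delta_1\otimes\Delta_2 .$$

For fixed $x_2$, the vector $m_2^+(x_2)$ is a probability vector. So a test bounded by $1$ on the first term becomes a test bounded by $1$ on $\Delta_1$. Integrating over $x_2$ with the first inequality of (9), the first term has $\nu$-norm at most $\sqrt q\,\epsilon_{h-1}$. The second term is symmetric.

By (9) and Lemma 3(3), the third term has $\nu$-norm at most $2\sqrt R\,\epsilon_{h-1}^2$. This is at most $\epsilon_{h-1}$, because $2\sqrt R\,\epsilon_k<1$. Altogether,

$$\|\Lambda'z-m_u\|_\nu\le3\sqrt q\,\epsilon_{h-1}. \tag{10}$$

The distribution $P'_u/|P'|$ is $q$-bounded for the hierarchy below $u$, and it dominates $\nu$. By Theorem 1, $m_u$ is $(D,\epsilon_0)$-compressible under $\nu$. By (10), $\Lambda'z$ is $(D,4\sqrt q\,\epsilon_{h-1})$-compressible. Lemma 3(1), applied to the inverse of $\Lambda'$, shows that $z$ is $(D,8\sqrt q\,\epsilon_{h-1})$-compressible under $\nu$.

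All functions involved depend only on $x_u$. So Theorem 2 applies to step 2, with $\mu^u\le P_u$ and $K=4q$. It gives

$$\mathrm{rank}\,W\le8qD,\qquad\|z-Wz\|_{wP_u}\le32q\,\epsilon_{h-1}.$$

Together with (10), this yields

$$\|\Lambda'Wz-m_u\|_{w\mu^u}\le(64q+3\sqrt q)\,\epsilon_{h-1}\le\epsilon_h .$$

The map $T$ is a bijection from $\mathrm{range}\,W$ to $Y_u$. Define $\Lambda_u=\Lambda'T^{-1}$, which has the required distortion. Wherever $w_u\ne0$ we have $w_u=w$ and $\Lambda_us_u=\Lambda'Wz$. This proves (8). At the root, (8) gives the first claim of the lemma, since $\epsilon_k\le\alpha$.

*The mass lost at the gates.* By Theorem 2(3), step 2 removes $\mu^u$-mass at most $3\eta'/(2q)$.

For step 4, note that $\|TWz\|_{w\mu^u}\le2(1+\epsilon_h)\le4$. Lemma 3(2) gives $\int\|TWz\|_1^2\,w\,d\mu^u\le128qD$. By Markov's inequality, step 4 removes mass at most $128qD/B^2=\alpha^2/n$.

Finally, $1-w_1w_2\le(1-w_1)+(1-w_2)$. Applying this recursively gives

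$$1-w_o\le\sum_{u\text{ internal}}(w_{u_1}w_{u_2}-w_u).$$

The marginal of $\mu$ on $u$ is at most $\mu^u$, and there are $n-1$ internal blocks. Integrating proves the second claim. $\blacksquare$

**Proof of Theorem 3.** We may assume $\eta\le1/2$, since otherwise the error bounds are trivial. There are $2n$ calls to TRAIN and SPARSIFY, so all of them succeed with probability at least $0.98$. Take $\mu$ and $\Lambda$ from Lemma 1.

*Steps 5 and 6.* We have $\|s_o\|_{w_o\mu}\le2(1+\alpha)\le4$. So $s_o$ is $(1/20,4)$-compressible under $w_o\mu$, with the zero space. The matrix returned in step 5 has rank at most $16/20$, so it is zero. By Theorem 2(2), the new gate satisfies $\|s_o\|_{wP}\le8\sqrt8\le23$.

By Theorem 1, $m$ is $(D(\alpha),\alpha)$-compressible under $w\mu$. By Lemmas 1 and 3(1), $s_o$ is $(D(\alpha),4\alpha)$-compressible under $w\mu$. So Theorem 2 applies to step 6.

From now on, let $w$ be the final gate and let $\phi=Ws_o$. The values of $\phi$ span at most $16D(\alpha)$ dimensions, and $\|s_o-\phi\|_{wP}\le23\alpha$. Therefore

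$$\|\phi\|_{wP}\le24,\qquad\|\Lambda\phi-m\|_{wP}\le49,\qquad\|\Lambda\phi-m\|_{w\mu}\le47\alpha .$$

Steps 5 and 6 each remove $\mu$-mass at most $3\eta'/4$. So the missing mass satisfies

$$\kappa:=1-|w\mu|\le\eta'+\frac{3n}{2q}\eta'+\alpha^2+\frac32\eta'\le3(\bar\eta+\alpha^2).$$

*The representation.* We have $\Lambda\Phi-m=w(\Lambda\phi-m)-(1-w)m$. Split $wP$ into $w\mu$ and $w(P-\mu)$. Both $w(P-\mu)$ and $(1-w)P$ have mass at most $\kappa$. By Cauchy–Schwarz, every $f$ with $\|f\|_\infty\le1$ satisfies

$$\mathbb E\,|\langle f,\Lambda\Phi-m\rangle|\le47\alpha+49\sqrt\kappa+\kappa\le147\alpha+100\sqrt{\bar\eta}=:\theta. \tag{11}$$

Since $\langle f,\Lambda\Phi\rangle$ is linear in $\Phi$, this proves part 1.

*The classifier.* Let $v=\mathbb E[y\Phi(x)]$. We have $\|\Phi\|_P\le\|\phi\|_{wP}\le24$. Expand $\Phi=\sum_ig_iv_i$ as in Lemma 3(2). With $M$ labeled examples, each empirical mean of $yg_i(x)$ has variance at most $1/M$. Hence

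$$\mathbb E\|\hat v-v\|_1\le24\sqrt{16D(\alpha)/M}.$$

So $M=O(D(\alpha)/\alpha^2)$ examples give $\|\hat v-v\|_1\le\alpha$ with probability $0.95$.

By the definition of $\mathrm{opt}_\delta$, we have $\|\mathbb E[y\,m(x)]\|_1=1-2\,\mathrm{opt}_\delta$. By (11), $\|\Lambda v\|_1\ge1-2\,\mathrm{opt}_\delta-\theta$. Using the distortion of $\Lambda$,

$$\mathbb E[y\,g(x)]=\langle\mathrm{sign}(\hat v),v\rangle\ge\|v\|_1-2\alpha\ge1-2\,\mathrm{opt}_\delta-\theta-3\alpha .$$

Next we show that $g$ is nearly bounded by $1$. On the subspace $\Lambda Y_o$ of $\ell_1$, the functional $\Lambda v'\mapsto\langle\mathrm{sign}(\hat v),v'\rangle$ has norm at most $e^\alpha$. By the Hahn–Banach theorem, $g=e^\alpha\langle f,\Lambda\Phi\rangle$ for some $f$ with $\|f\|_\infty\le1$.

Let $\bar g$ be $g$ clipped to $[-1,1]$. Since $\langle f,m\rangle\in[-1,1]$, inequality (11) gives

$$\mathbb E|g-\bar g|\le\mathbb E|g-\langle f,m\rangle|\le e^\alpha\theta+e^\alpha-1\le2\theta+2\alpha .$$

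For a uniform threshold $c\in[-1,1]$, the expected error of $\mathrm{sign}(g-c)$ is therefore

$$\tfrac12\big(1-\mathbb E[y\bar g]\big)\le\mathrm{opt}_\delta+1.5\,\theta+2.5\,\alpha .$$

Some fixed threshold does at least as well. Thresholds have VC dimension one, so $O(\alpha^{-2})$ more examples find one within $\alpha$ of the best, with probability $0.97$. The total failure probability is at most $0.1$, and the error is at most $\mathrm{opt}_\delta+224\alpha+150\sqrt{\bar\eta}$. This proves part 2.

*Complexity.* Each $Y_u$ has dimension at most $8qD$. After sparsification, each $s_u$ has $\mathrm{poly}(q,D,n/\alpha)$ coordinates, whatever its height. All other parameters in Theorem 2, and the cost of evaluating the network and its gates, are polynomial in $n$, $q$, $D$ and $1/\epsilon_0$.

Since $n\le2^k$, we have $1/\epsilon_0=(q^k/\epsilon)^{O(1)}$. The running time is thus $(q^k/\epsilon)^{O(\log q/\delta)}$. The number of labels is $O(D(\alpha)/\alpha^2)=(1/\epsilon)^{O(\log q/\delta)}$. $\blacksquare$

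## D Proofs for the Examples

**Proof of Proposition 1.** For part 1, let $Z$ be the separating variable and take $\pi_u=\sum_zP(x_u=\cdot\mid Z=z)$. For part 2, note that $g(x)P(x)\le c\,\pi_u(x_u)\,(gP)_{\bar u}(x_{\bar u})$.

In both cases of part 3, there are a measure $\mu\le P$ of mass at least $1-\eta$, a distribution $P^*$, and functions $\pi_u$ of mass at most $2^I$, such that

$$\mu(x)\le\pi_u(x_u)P^*_{\bar u}(x_{\bar u})\qquad\text{for all }u\text{ and }x.$$

In the first case, restrict $P$ to the typical images, and take $P^*=P$ and $\pi_u=2^IP_u$. In the second case, let $P^*$ be the nearby bounded distribution and take $\mu=\min(P,P^*)$.

As long as some pair $(u,x_{\bar u})$ satisfies $0<\mu_{\bar u}(x_{\bar u})<\frac\eta{2n}P^*_{\bar u}(x_{\bar u})$, set $\mu$ to zero on all images that agree with $x_{\bar u}$. Each pair is used at most once, so the total mass removed is at most $\eta$. When the process stops, (1) holds with the functions $(2n/\eta)\pi_u$. $\blacksquare$

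**Margins.** For a dyadic square $u$ with core $u^\circ$, the hypothesis gives $P(x_{u^\circ}\mid x_{\bar u})\le\pi_u(x_{u^\circ})$ with $|\pi_u|\le q$. By averaging, the bound remains true when we condition on only part of $\bar u$.

For a block made of two squares, the chain rule then bounds the conditional law of the two cores by a product of mass at most $q^2$. The unblanked pixels of a block lie in its cores. Summing out the blanked pixels proves that the new distribution is $q^2$-bounded.

**Overlapping patches.** In this model the side of the image doubles at each level, and all pixels take values in $\mathcal C$. Given one level, the pixels of the next are independent. The law of pixel $p$ depends only on the pixels within distance $r$ of $\lfloor p/2\rfloor$. By induction, the ancestors of a final pixel $p$ that lie $h$ levels above it are within distance $2r$ of $\lfloor p/2^h\rfloor$.

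Consider a square of side $b$. If $\beta b<4r+1$, it has only $O(r^2/\beta^2)$ pixels and the leakage bound is trivial. Otherwise take the largest $h$ with $2^h\le\beta b/(4r+1)$. Up to $h$ levels above the image, the core and the outside of the square have disjoint sets of ancestors. So they are independent given that level. The conditional law of the core depends on only $O(r^2/\beta^2)$ pixels of that level. Summing these conditional laws gives a function $\pi_u$ of mass $|\mathcal C|^{O(r^2/\beta^2)}$.

**The synthetic task.** There are $25$ patches, so Proposition 1(1) applies. Any two entries of a patch determine the parent class, and any single entry is independent of it.

A set of fewer than $\sqrt n$ pixels has at least $\sqrt n/2$ pixels in at most one quarter of the image. By induction, its pixels in each of the other quarters are independent of that quarter's class. Hence the whole set is independent of the root class.

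Let $p_h$ be the probability that recursive decoding fails on the view of a block with $4^h$ pixels, so $p_0=0$. Failure requires one half of the block to lose both its classes and the other half to lose at least one. If $p_h\le\delta\le1/20$, then

$$p_{h+1}\le2(\delta+4\delta^2)(5\delta)\le12\delta^2\le\delta.$$

Guessing the label when decoding fails gives $\mathrm{opt}_\delta\le6\delta^2$.

## E Proof of Theorem 4

**Part 1.** Let $t$ be the largest power of two with $e^{-4\delta t}\ge4\epsilon$. Then $\ln(1/\epsilon)/(16\delta)\le t\le n$. Fill each of the $t$ blocks at depth $\log_2t$ with copies of its own uniform letter from $[q]$, independently across blocks. This distribution is $q$-bounded by Proposition 1(1). The label is a uniformly random function $F:[q]^t\to\{\pm1\}$ of the $t$ letters.

Let $p_h$ be the probability that the view of a block of height $h$ shows no pixel. Then $p_0=0$ and $p_{h+1}\le(\delta+p_h)^2$, so $p_h\le\delta$ for all $h$. All $t$ letters are therefore visible with probability at least $(1-\delta)^{3t}\ge e^{-4\delta t}\ge4\epsilon$. Hence $\mathrm{opt}_\delta\le1/2-2\epsilon$, and a successful classifier has correlation at least $2\epsilon$ with $F$.

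Given $M\le q^t$ labels, the unseen values of $F$ are independent signs. So the expected squared correlation of the learner's output with $F$ is at most $(M/q^t)^2+q^{-t}\le(M+1)/q^t$. Success with probability $0.9$ forces

$$M+1\ge3.6\,\epsilon^2q^t=(1/\epsilon)^{\Omega(\log q/\delta)}.$$

**Part 2.** Let $q'=\lfloor q/2\rfloor$ and $\mathcal A=[q']\times\{\pm1\}$. Let $t$ be the largest power of two with $t\le k/(20\delta)$, so $t\le\sqrt n$. Call the blocks of size $t$ *groups*, and draw a uniformly random $F:[q']^t\to\{\pm1\}$.

The label $y$ is uniform. Given $y$, the groups are independent, and each is uniform on

$$\Big\{(c,\sigma)\in[q']^t\times\{\pm1\}^t:\ \prod_i\sigma_i=yF(c)\Big\}.$$

This distribution is $2$-bounded for every $F$. Indeed, a union of groups is separated from the rest by $y$, and a block $u$ inside a group satisfies $P(x_u\mid x_{\bar u})\le2|\mathcal A|^{-|u|}$.

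Let $Z$ count the groups that are not hidden and have no hidden ancestor. It is the size of a branching process with offspring distribution $\mathrm{Bin}(2,1-\delta)$, after at least $k/2$ generations. So

$$\mathbb EZ\ge e^{0.34k},\qquad\mathrm{Var}\,Z\le\frac\delta{1-2\delta}(\mathbb EZ)^2.$$

By Chebyshev's inequality, $Z\ge e^{0.34k}/2$ with probability at least $0.95$. Each of these groups is fully visible, independently, with probability at least $(1-\delta)^{2t}\ge e^{-0.15k}$. The hypothesis on $n$ implies $k\ge4$. So some group is fully visible with probability at least $0.95(1-1/e)\ge0.6$. Such a group determines $y$, and therefore $\mathrm{opt}_\delta\le0.2$. A successful learner has expected error at most $0.9\cdot0.3+0.1=0.37$.

Now give the learner $M$ labeled examples. With probability at least $1-Mn^2/q'^{\,t}$, none of the strings $c$ in the test image occurs in the training set. On this event, negate the test label and negate $F$ on the test strings. This preserves the joint distribution and everything the learner sees, so its conditional error is $1/2$. Therefore

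$$M\ge\frac{q'^{\,t}}{4n^2}=n^{\Omega(\log q/\delta)},$$

where we used $t\ge k/(40\delta)$ and $\delta\le10^{-3}$. $\blacksquare$

**Both hypotheses are needed.** Let $k$ be even and large, and let $\delta\le10^{-3}$. Draw $\sqrt n$ uniform bits, and let the label be a random function of them. By the argument of part 1, any constant advantage over guessing requires $\Omega(2^{\sqrt n})$ labels. We place the bits in the image in two ways.

First, let each bit fill its own block of $\sqrt n$ pixels. This distribution is $2$-bounded. If only single pixels are hidden, all bits remain visible with probability at least $1-\sqrt n\,\delta^{\sqrt n}$, so the Bayes error tends to zero. Thus hiding single pixels is not enough.

Second, let every block of $\sqrt n$ pixels contain a copy of all the bits, and hide blocks at all scales. As in part 2, with probability $0.95$ at least $e^{0.34k}/2$ of these blocks are not hidden and have no hidden ancestor. Each of them shows a given bit independently with probability $(1-\delta)^{k/2}$. A union bound over the bits gives $\mathrm{opt}_\delta\le0.03$ for large $k$. Thus occlusion at all scales is not enough without the information bound.
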